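\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[One ordering for all batch sizes]{The Price of Using One Ordering for All Batch Sizes in Weighted Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The iteration bounds of Needell and Ward for Stochastic Gradient Descent (SGD) with weighted sampling of fixed batches involve a sum of Lipschitz constants over the batches. We determine how small this sum can be made when the batches are consecutive runs of one ordering of the data, chosen before the batch size is known. For $n$ smooth convex functionals, some ordering is within a factor $O(n^{1/5})$ of the best partition at every batch size. The exponent is sharp. For infinitely many $n$ we construct quadratics, in exponentially high dimension, on which every ordering loses a factor $\Omega(n^{1/5}/\log n)$ at some batch size. This loss occurs in the actual number of iterations, for all weights and all constant step sizes. For batch sizes up to $B$, the worst-case loss is $\Theta(B^{1/3})$. Least squares behaves differently. Every matrix has a row ordering that minimizes the sum of squared spectral norms of the batches, up to an absolute constant, at all batch sizes at once. For rational matrices it can be computed in polynomial time. An ordering with the same guarantee exists for the sum of spectral norms in the hinge loss bound.
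\end{abstract}

\maketitle

\section{Mathematical Formulation}

Consider the problem of minimizing
\[
F(x)=\frac1n\sum_{j=1}^n f_j(x),\qquad x\in\R^m .
\]
Needell and Ward \cite{NW} divide $[n]=\{1,\dots,n\}$ into fixed batches of size $b$, with one functional per core. In each iteration they draw a batch from a weighted distribution. Apart from a noise term, their bounds depend on the partition $\cT$ through a sum
\[
\Phi(\cT)=\sum_{\tau\in\cT}v(\tau).
\]
For smooth functionals, $v(\tau)$ is the Lipschitz constant of $\sum_{j\in\tau}\nabla f_j$. Their two main examples are built on a matrix $A$ with rows $a_1,\dots,a_n$. Write $A_\tau$ for the submatrix with rows in $\tau$, and $\|\cdot\|$ for the spectral or Euclidean norm. Up to scaling, $v(\tau)=\|A_\tau\|^2$ for least squares, and $v(\tau)=\|A_\tau\|$ for the hinge loss.

For least squares they recommend a partition that nearly minimizes $\Phi$. When the rows are incoherent, they propose to sort the rows by norm and cut the list into runs of length $b$. This ordering does not depend on $b$. The data can therefore be stored once, and consecutive records supply the batches for any number of cores.

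Without incoherence, sorting can be very poor. Take $b$ copies of each of the rows $c_1e_1,\dots,c_be_b$, where $c_1>\dots>c_b$ are close to $1$. Sorting gives $\Phi\approx b^2$, while putting one copy of each row in every batch gives $\Phi\approx b$. The loss is about $\sqrt n$.

We ask how good a single ordering can be. For an ordering $\pi$ of $[n]$, let $\Phi_b(\pi)$ be the value of $\Phi$ when $\pi$ is cut into consecutive runs of length $b$, the last possibly shorter. Let $\Phi_b^*$ be the minimum of $\Phi$ over all partitions into parts of size at most $b$. The \emph{loss} of $\pi$ at $b$ is the ratio $\Phi_b(\pi)/\Phi_b^*$. The competing partition may be chosen separately for each $b$.

\medskip
{\bfseries Contribution.} We find the best possible loss in each of the three settings.
\begin{enumerate}
\item For smooth convex functionals, some ordering has loss $O(n^{1/5})$ at every $b$ (Theorem \ref{thm:upper}). For infinitely many $n$, a loss of $\Omega(n^{1/5}/\log n)$ is unavoidable, even if $b$ is known to be one of two values (Theorem \ref{thm:lower}). For $b\le B$ and unrestricted $n$, the answer is $\Theta(B^{1/3})$. The lower bounds use quadratics in exponentially high dimension. They hold for the true iteration count under any weights and any constant step size.
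\item For least squares, every matrix has an ordering whose loss is at most an absolute constant at every $b$. No incoherence or normalization of the rows is assumed. For rational matrices the ordering can be found in polynomial time (Theorem \ref{thm:LS}).
\item For the hinge loss, every matrix has an ordering whose loss is at most $200$ at every $b$ (Theorem \ref{thm:HL}).
\end{enumerate}
The positive results concern the sums in the bounds of \cite{NW}. They do not exclude that, on a particular problem, another partition converges faster than its bound predicts.

\medskip
{\bfseries Organization.} Section \ref{sec:tools} recalls the convergence bound and collects two tools. Section \ref{sec:smooth} treats smooth functionals, first in general and then for least squares. Section \ref{sec:nonsmooth} treats the hinge loss, and Section \ref{sec:conc} lists what remains open.

\medskip
{\bfseries Related work.} The analysis in \cite{NW} rests on the weighted SGD bound of \cite{NSW}. Gower et al.\ \cite{Gower} extend it to arbitrary samplings, with a given partition as one case. Drawing a fresh batch in each iteration, as in \cite{Gower,Moorman}, avoids the choice of a partition but requires random access to individual rows.

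The closest work on choosing the partition concerns row pavings. Needell and Tropp \cite{NT} and Necoara \cite{Necoara} use pavings to obtain well-conditioned blocks for a matrix with normalized rows and one prescribed paving size. Nutini, Laradji and Schmidt \cite{Nutini} study sorted partitions as a heuristic for block coordinate descent. We know of no earlier result that compares one ordering with the best partition at every batch size.

Our positive results for matrices use the solution of the Kadison--Singer problem \cite{MSS}, in the signing form of Kyng, Luh and Song \cite{KLS}. Polynomial-time versions appeared recently \cite{EJ,JSS,Kathuria}, and we use that of Ezeunala and Jiang \cite{EJ}. Repeated halving with such theorems is a known device \cite{NOU,Bownik}, and it settles our question when all rows have the same norm. The difficulty lies in unequal norms. Small batches should keep rows of different norms apart, whereas large batches should mix them.

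Similar requests for one solution that serves all values of a parameter arise in cache-oblivious algorithms \cite{Frigo}, hierarchical clustering \cite{DL,LNRW} and network design \cite{GP}. From the last three papers we borrow the idea of keeping only the scales at which the optimum has changed by a constant factor. The bit-by-bit rounding in Lemma \ref{lem:round} follows Lov\'asz, Spencer and Vesztergombi \cite{LSV}.

\section{SGD with batches cut from an ordering}\label{sec:tools}

Suppose that each $f_j$ is convex with a Lipschitz gradient, and that $F$ is $\mu$-strongly convex with minimizer $x_*$. Let $\cT$ consist of $d=n/b$ batches of size $b$, and put $g_\tau=\frac1b\sum_{j\in\tau}f_j$. Weighted batched SGD is the iteration
\begin{equation}\label{sgd}
x_{k+1}=x_k-\frac{\gamma}{d\,p(\tau_k)}\nabla g_{\tau_k}(x_k),
\end{equation}
where the batches $\tau_k$ are drawn independently with probabilities $p(\tau)>0$. Let $v(\tau)$ be the least Lipschitz constant of $\sum_{j\in\tau}\nabla f_j$, and write $\varepsilon_0=\|x_0-x_*\|^2$.

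\begin{proposition}[{\cite[Theorem 3.1]{NW}}]\label{prop:NW}
Let $\sigma^2=\frac1d\sum_\tau\|\nabla g_\tau(x_*)\|^2$. With the weights $p(\tau)=\frac1{2d}+\frac{v(\tau)}{2\Phi(\cT)}$ and a suitable constant step size, \eqref{sgd} reaches $\E\|x_k-x_*\|^2\le\varepsilon$ after
\[
k=\left\lceil 4\log(2\varepsilon_0/\varepsilon)\left(\frac{\Phi(\cT)}{n\mu}+\frac{\sigma^2}{\mu^2\varepsilon}\right)\right\rceil
\]
iterations.
\end{proposition}

All three functions $v$ of Section 1 vanish on the empty set and are \emph{monotone} and \emph{subadditive}:
\[
v(J)\le v(J\cup J')\le v(J)+v(J').
\]
For the first, monotonicity uses convexity. The Lipschitz constant of the gradient of a convex $f$ is the least $L$ with $\langle\nabla f(x)-\nabla f(y),x-y\rangle\le L\|x-y\|^2$.

\begin{lemma}\label{lem:basic}
Let $v$ be monotone and subadditive, and let $\pi$ be an ordering.
\begin{enumerate}
\item If $\cP$ is a partition of $[n]$ into sets that are contiguous in $\pi$, then
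\begin{equation}\label{contig}
\Phi_b(\pi)\le\sum_{P\in\cP}\Big(2+\frac{|P|}{b}\Big)v(P).
\end{equation}
\item We have $v([n])\le\Phi_b^*$ and $\sum_jv(\{j\})\le b\,\Phi_b^*$. Hence the loss of $\pi$ at $b$ is at most $\min\{b,\lceil n/b\rceil\}$.
\item If $b\le b'$, then $\Phi_{b'}^*\le\Phi_b^*\le(2b'/b)\,\Phi_{b'}^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), bound $v(\tau)$ by the sum of $v(P)$ over the sets $P$ that meet $\tau$. A contiguous set $P$ meets at most $2+|P|/b$ runs. The first two claims of (2) follow from subadditivity and monotonicity respectively. The third follows because $\Phi_b(\pi)$ is at most both $\sum_jv(\{j\})$ and $\lceil n/b\rceil v([n])$. For (3), cut each part of size at most $b'$ into at most $\lceil b'/b\rceil$ parts of size at most $b$.
\end{proof}

The second tool concerns matrices. Write $M(J)=\sum_{j\in J}a_ja_j^*$, so that $\|M(J)\|=\|A_J\|^2$.

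\begin{proposition}[\cite{KLS,EJ}]\label{prop:KS}
For Hermitian matrices $H_j$ of rank at most one, there are signs $s_j\in\{\pm1\}$ with $\|\sum_js_jH_j\|\le13\,\|\sum_jH_j^2\|^{1/2}$. For rational input, such signs can be found in deterministic polynomial time.
\end{proposition}

Existence, with constant $4$, is from \cite{KLS}, and the algorithm is from \cite{EJ}. We use the following consequence. If $\|a_j\|^2\le w$ for all $j\in J$, there are signs with
\begin{equation}\label{sign}
\Big\|\sum_{j\in J}s_ja_ja_j^*\Big\|\le13\sqrt w\,\|A_J\|.
\end{equation}

\begin{lemma}\label{lem:split}
Suppose that $\|a_j\|^2\le w$ for all $j\in J$. One can give each $j\in J$ a binary string, of any prescribed length, with the following property. For every prefix $\omega$ of length $h$, the set $J_\omega$ of rows whose string begins with $\omega$ satisfies
\begin{align}
\|A_{J_\omega}\|&\le2^{-h/2}\|A_J\|+16\sqrt w,\label{split1}\\
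\|M(J_\omega)-2^{-h}M(J)\|&\le32\sqrt{2^{-h}w}\,\|A_J\|+208\,w.\label{split2}
\end{align}
\end{lemma}

\begin{proof}
Split each $J_\omega$ into $J_{\omega0}$ and $J_{\omega1}$ by the signs in \eqref{sign}. Let $z_h$ be the largest $\|A_{J_\omega}\|$ with $\omega$ of length $h$. The matrix of either half differs from $\frac12M(J_\omega)$ by at most $6.5\sqrt w\,z_h$ in norm. Thus
\[
z_{h+1}^2\le\tfrac12z_h^2+6.5\sqrt w\,z_h\le\big(z_h/\sqrt2+4.6\sqrt w\big)^2,
\]
and \eqref{split1} follows by induction. Telescoping along the prefixes of $\omega$ bounds the left side of \eqref{split2} by $\sum_{g<h}2^{-(h-1-g)}\,6.5\sqrt w\,z_g$. Inserting \eqref{split1} and summing the two geometric series gives \eqref{split2}.
\end{proof}

\section{One ordering for all batch sizes: the smooth case}\label{sec:smooth}

By Lemma \ref{lem:basic}(2), every ordering has loss $O(\sqrt n)$. The example of Section 1 shows that sorting by norm attains this bound. A well-chosen ordering always does better.

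\begin{theorem}\label{thm:upper}
Let $v$ be monotone and subadditive, for instance the batch Lipschitz constant of smooth convex functionals. Some ordering has loss at most $7\lceil n^{1/5}\rceil$ at every $b$. For each $B$, some ordering has loss at most $6\lceil B^{1/3}\rceil$ at every $b\le B$.
\end{theorem}

\begin{proof}
Fix an integer $\rho\ge1$. Batch sizes $b\le\rho$ have loss at most $\rho$ for every ordering. Let $\cP$ attain $\Phi^*_{\rho^2}$, and let $\pi_1$ list its parts one after another. By \eqref{contig},
\begin{equation}\label{pi1}
\Phi_b(\pi_1)\le(2+\rho^2/b)\,\Phi^*_{\rho^2}.
\end{equation}
By Lemma \ref{lem:basic}(3), the loss of $\pi_1$ is at most $3\rho$ for $\rho<b\le\rho^2$, and at most $6\rho$ for $\rho^2<b\le\rho^3$. Taking $\rho=\lceil B^{1/3}\rceil$ proves the second claim.

Now take $\rho=\lceil n^{1/5}\rceil$. Batch sizes $b\ge\rho^4$ have loss at most $\lceil n/b\rceil\le\rho$, so only $\rho<b<\rho^4$ remains. If $\Phi^*_{\rho^2}\le\rho\,\Phi^*_{\rho^4}$, then \eqref{pi1} shows that $\pi_1$ has loss at most $3\rho$ in this whole range.

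Otherwise let $\mathcal R$ attain $\Phi^*_{\rho^4}$. After merging small parts, at most one part has size at most $\rho^4/2$, so $|\mathcal R|\le3\rho$. Let $\pi_2$ list the parts $R\in\mathcal R$ one after another, keeping each set $P\cap R$ with $P\in\cP$ contiguous. For $\rho<b\le\rho^2$, apply \eqref{contig} to these intersections:
\[
\Phi_b(\pi_2)\le\sum_{P\in\cP}\Big(6\rho+\frac{|P|}b\Big)v(P)\le7\rho\,\Phi^*_{\rho^2}\le7\rho\,\Phi_b^*.
\]
For $\rho^2<b<\rho^4$, apply it to $\mathcal R$:
\[
\Phi_b(\pi_2)\le\frac{3\rho^4}{b}\,\Phi^*_{\rho^4}\le\frac{3\rho^3}{b}\,\Phi^*_{\rho^2}\le6\rho\,\Phi_b^*.\qedhere
\]
\end{proof}

Both exponents are optimal, and the loss is not an artifact of the analysis in Proposition \ref{prop:NW}.

\begin{theorem}\label{thm:lower}
Let $K\ge10$ be an integer. Take either $n=K^5$ and $\Lambda=K/(16\log_2K)$, or $n=K^6$ and $\Lambda=K/32$. There are strongly convex quadratics $f_1,\dots,f_n$ on $\R^m$, with $m\le2^n$ and common minimizer $0$, that have the following property. For every ordering $\pi$ there are $b\in\{K,K^3\}$ and a partition $\cT$ into batches of size $b$ such that:
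\begin{enumerate}
\item $\Phi_b(\pi)\ge\Lambda\,\Phi(\cT)$.
\item Let $0<\varepsilon\le\varepsilon_0/2$, and let $k$ be the number of iterations that suffices for $\cT$ by Proposition \ref{prop:NW}. Run \eqref{sgd} on the batches of size $b$ cut from $\pi$, with any weights and any constant $\gamma>0$. From some $x_0$ with $\|x_0\|^2=\varepsilon_0$, it needs at least $\Lambda k/144$ iterations to reach mean squared error $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $n=DK^3$. If $D=K^2$, put $q=\lceil\log_2K\rceil+1$. If $D=K^3$, put $q=2$. In both cases
\begin{equation}\label{Lambda}
\Lambda\le\min\{K/32,\;K/(8q)\}.
\end{equation}

\emph{Step 1: groups and colors.} Divide $[n]$ into $DK^2$ \emph{groups} of $K$ indices. Give each index one of $D$ \emph{colors}, independently and uniformly. For a set $X$ of colors, call a group \emph{$X$-crowded} if more than $q$ of its indices have colors in $X$. We claim that with positive probability,
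\begin{equation}\label{crowded}
\text{whenever }|X|\le K/4,\text{ fewer than }K^2/4\text{ groups are $X$-crowded.}
\end{equation}
It suffices to consider $|X|=\lfloor K/4\rfloor$. A given group is $X$-crowded with probability at most
\[
\binom K{q+1}\Big(\frac K{4D}\Big)^{q+1}\le\frac{(K^2/4D)^{q+1}}{(q+1)!}\le\frac1{32D}.
\]
With $u=\lceil K^2/4\rceil$, the probability that at least $u$ groups are $X$-crowded is therefore at most
\[
\binom{DK^2}{u}(32D)^{-u}\le(e/8)^u\le2^{-K^2/4}.
\]
There are at most $D^{K/4}\le K^{3K/4}<2^{K^2/4}$ sets $X$, since $K^3<2^K$. This proves the claim. Fix a coloring that satisfies \eqref{crowded}.

\emph{Step 2: the functionals.} Call $E\subseteq[n]$ \emph{admissible} if it has at most one index from each group and at most $K$ indices of each color. The space $\R^m$ has one coordinate $x_E$ for each admissible set, including the empty set. Define
\[
f_j(x)=\frac12\sum_{E\ni j}x_E^2+\frac1{2n}\|x\|^2 .
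\]
Then $\mu=1/n$ and $\sigma=0$. The Hessian of $\sum_{j\in\tau}f_j$ is diagonal, with entries $|\tau\cap E|+|\tau|/n$. Subsets of admissible sets are admissible. Hence $v(\tau)=v_0(\tau)+|\tau|/n$, where $v_0(\tau)$ is the largest size of an admissible subset of $\tau$. Writing $\Phi^0$ for sums of $v_0$, we have $\Phi=\Phi^0+1$ for every partition.

Each group has $v_0=1$, so the groups form a partition $\cT_1$ with batch size $K$ and
\[
\Phi(\cT_1)\le2n/K .
\]
Each color class has $v_0\le K$. List the color classes one after another and cut the list into runs of length $K^3$. By \eqref{contig}, applied to $v_0$, the resulting partition $\cT_2$ has
\[
\Phi(\cT_2)\le2DK+nK/K^3+1\le4n/K^2.
\]

\emph{Step 3: no ordering serves both sizes.} We show that every $\pi$ satisfies
\begin{equation}\label{dichotomy}
\Phi^0_{K^3}(\pi)\ge\frac n{8K}\qquad\text{or}\qquad\Phi^0_K(\pi)\ge\frac n{4q}.
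\end{equation}
Suppose that the first inequality fails. There are $D$ runs of length $K^3$, and their average value of $v_0$ is below $K^2/8$. So at least $D/2$ of them have $v_0\le K^2/4$. Let $T$ be such a run.

Choose a maximal admissible set $E\subseteq T$, and let $X$ be the set of colors that occur $K$ times in $E$. Then $|E|\le K^2/4$ and $|X|\le K/4$. By maximality, every index of $T$ lies in a group that meets $E$ or has its color in $X$. Discard from $T$ the indices in groups that meet $E$, and those in $X$-crowded groups. By \eqref{crowded}, at least $K^3/2$ indices survive. They all have colors in $X$, so at most $q$ of them lie in any one group.

The run $T$ is a union of runs of length $K$. A short run $\tau$ containing $s$ survivors meets at least $s/q$ groups. One index from each of these groups forms an admissible set, because $|\tau|=K$. Thus $v_0(\tau)\ge s/q$, and the short runs inside $T$ contribute at least $K^3/(2q)$. Summing over the $D/2$ long runs proves \eqref{dichotomy}.

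By Step 2, \eqref{Lambda} and \eqref{dichotomy}, one of the pairs $(b,\cT)=(K,\cT_1)$ and $(b,\cT)=(K^3,\cT_2)$ satisfies
\begin{equation}\label{gap}
\phi:=\Phi^0_b(\pi)\ge\Lambda\,\Phi(\cT).
\end{equation}
This proves (1).

\emph{Step 4: the iteration count.} When batch $\tau$ is drawn, \eqref{sgd} multiplies $x_E$ by $1-\gamma\xi_E$, where
\[
\xi_E=\frac{|\tau\cap E|+b/n}{n\,p(\tau)},\qquad\E\,\xi_E=\frac{|E|+1}n .
\]
Since the weights sum to one, some batch $\tau$ has $v_0(\tau)/p(\tau)\ge\phi$. Let $E\subseteq\tau$ be admissible with $|E|=v_0(\tau)\ge1$. Then $\E\,\xi_E^2\ge|E|\phi/n^2$, and so
\[
\E(1-\gamma\xi_E)^2\ge1+\frac{\gamma|E|}{n}\Big(\frac{\gamma\phi}n-4\Big).
\]
If $\gamma\ge4n/\phi$, the mean squared error never decreases from a start along this coordinate.

If $\gamma<4n/\phi$, start along the coordinate $x_\emptyset$. We have $\phi\ge n/b\ge100$, so $\gamma/n\le1/2$ and
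\[
\E(1-\gamma\xi_\emptyset)^2\ge(1-\gamma/n)^2\ge e^{-16/\phi}.
\]
At least $(\phi/16)\log(\varepsilon_0/\varepsilon)$ iterations are then needed. On the other hand,
\[
k=\lceil4\Phi(\cT)\log(2\varepsilon_0/\varepsilon)\rceil\le9\,\Phi(\cT)\log(\varepsilon_0/\varepsilon).
\]
Together with \eqref{gap}, this proves (2).
\end{proof}

\begin{remark}
Part (1) needs only one dimension if the functionals need not be quadratic. Choose disjoint open intervals $I_E\subset\R$, and set $f_j''=1/n+\sum_{E\ni j}\mathbf 1_{I_E}$ almost everywhere. The function $v$ is unchanged.
\end{remark}

\subsection{Least Squares Objective}

Let $F(x)=\frac12\|Ax-y\|^2$, where $A$ has full column rank and the system is consistent. Proposition \ref{prop:NW} gives the iteration count
\begin{equation}\label{kLS}
k=\Big\lceil4\log(2\varepsilon_0/\varepsilon)\,\sigma_{\min}^{-2}(A)\sum_{\tau\in\cT}\|A_\tau\|^2\Big\rceil ,
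\end{equation}
as in \cite[Corollary 3.2]{NW}. In this subsection $v(J)=\|A_J\|^2$. The functionals now have Hessians of rank one, and the obstruction of Theorem \ref{thm:lower} disappears.

\begin{theorem}\label{thm:LS}
There is an absolute constant $C$ such that every real matrix $A$ has a row ordering $\pi$ with
\[
\Phi_b(\pi)\le C\,\Phi_b^*\qquad\text{for all }b\ge1 .
\]
If $A$ is rational, such an ordering can be computed in deterministic polynomial time.
\end{theorem}

\begin{corollary}
For consistent systems of full column rank, this ordering minimizes the bound \eqref{kLS} up to an absolute constant, simultaneously for all batch sizes $b$ that divide $n$ and all vectors $y$.
\end{corollary}

The proof gives each row a label, which is an upper bound on its squared norm, possibly a very loose one. Large batches mix the rows from a wide window of labels, and small batches from a narrow one. The main step, Lemma \ref{lem:merge}, shows that one labeling is nearly optimal for all widths.

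Scale $A$ so that $\|A\|=1$. Let $\bar\ell_j$ be the largest integer with $2^{-\bar\ell_j}\ge\max\{\|a_j\|^2,1/n\}$. A \emph{labeling} is a vector $\ell$ of integers with $0\le\ell_j\le\bar\ell_j$. In particular $\|a_j\|^2\le2^{-\ell_j}$. Put
\[
W(\ell)=\sum_j2^{-\ell_j},\qquad W_0=W(\bar\ell)\ge1 .
\]
A \emph{window of scale $i\ge0$} is a set $Q=\{k2^i,\dots,(k+1)2^i-1\}$ with $k\ge0$ an integer. For $J\subseteq[n]$ define
\[
S_i(\ell;J)=\sum_{Q\text{ of scale }i}v\big(\{j\in J:\ell_j\in Q\}\big),\qquad S_i(\ell)=S_i(\ell;[n]).
\]
Monotonicity and subadditivity give
\begin{equation}\label{Sfacts}
1\le S_{i+1}(\ell)\le S_i(\ell)\le2S_{i+1}(\ell),\qquad S_0(\ell)\le W(\ell).
\end{equation}
They also give
\begin{equation}\label{shift}
S_i(\ell';J)\le4S_i(\ell)\qquad\text{if }-2^i\le\ell'_j-\ell_j\le2^{i+1}\text{ for all }j\in J,
\end{equation}
because the rows of one window then spread over at most four windows. Finally, set
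\[
S_i^*=\min\{S_i(\ell):W(\ell)\le2W_0\}.
\]
Let $I$ be the least scale with $2^I>\log_2n$. All labels lie in one window of scale $I$, so $S_i^*=1$ for $i\ge I$.

We begin with a lower bound that holds for every partition.

\begin{lemma}\label{lem:lowerLS}
For every $b$ there is a scale $i\le I$ with $S_i^*+4^{2^i}W_0/b\le32\,\Phi_b^*$.
\end{lemma}

\begin{proof}
Take a partition attaining $\Phi_b^*$. For $j$ in the part $\tau$, let $\ell_j$ be the largest integer with $2^{-\ell_j}\ge\max\{v(\tau),1/n\}$. This is a labeling. It is constant on parts, so $S_0(\ell)\le\Phi_b^*$. Since $\Phi_b^*\ge1$,
\[
W_0\le W(\ell)\le2b\,\Phi_b^*+2\le RW_0,\qquad\text{where }R=4b\,\Phi_b^*/W_0 .
\]
Let $i\ge0$ be the least integer with $2^{2^{i+2}}\ge R$. By minimality and $R\ge1$, we have $4^{2^i}\le4R$. Hence $4^{2^i}W_0/b\le16\,\Phi_b^*$.

Put $\ell'_j=\min\{\bar\ell_j,\ \ell_j+2^{i+2}\}$. Then $W(\ell')\le W_0+W(\ell)/R\le2W_0$. By \eqref{Sfacts} and \eqref{shift},
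\[
S_i^*\le S_i(\ell')\le4S_{i+2}(\ell')\le16S_{i+2}(\ell)\le16\,\Phi_b^*.
\]
If $i>I$, replacing $i$ by $I$ increases neither term.
\end{proof}

The labelings that attain $S_i^*$ for different $i$ may be unrelated. The next lemma combines them.

\begin{lemma}\label{lem:merge}
Let $\ell^{(0)},\dots,\ell^{(I)}$ be labelings with $W(\ell^{(i)})\le3W_0$, and put $s_i=S_i(\ell^{(i)})$. There is a labeling $\ell$ with $W(\ell)\le4W_0$ and $S_i(\ell)\le16s_i$ for all $i\le I$.
\end{lemma}

\begin{proof}
Mark the scale $0$. After marking $i$, mark the first $i'>i$ with $s_{i'}\le s_i/2$, if there is one. For marked $i$ define
\[
\tilde\ell^{(i)}_j=\min\{\bar\ell_j,\ \ell^{(i)}_j+2^i\},\qquad\text{and let}\qquad r_j=\min_{i\text{ marked}}\tilde\ell_j^{(i)}.
\]
The shifts by $2^i$ make the costs of the different labelings summable:
\[
\sum_j2^{-r_j}\le W_0+\sum_i2^{-2^i}W(\ell^{(i)})\le4W_0 .
\]
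So every labeling with $r_j\le\ell_j\le\bar\ell_j$ has $W(\ell)\le4W_0$.

Let $e_j$ be the largest marked scale with $2^{e_j}\le\bar\ell_j-r_j+1$. The interval $[r_j,\bar\ell_j]$ contains a block of $2^{e_j}$ consecutive integers that includes $\tilde\ell_j^{(e_j)}$. Let $\ell_j$ be the multiple of $2^{e_j}$ in this block.

For every marked $i\ge e_j$ we have $|\ell_j-\tilde\ell^{(i)}_j|<2^i$. For $i=e_j$ this holds by construction. For $i>e_j$, both numbers lie in $[r_j,\bar\ell_j]$, which has fewer than $2^i$ elements. Since $0\le\tilde\ell_j^{(i)}-\ell_j^{(i)}\le2^i$, inequality \eqref{shift} gives
\begin{equation}\label{short}
S_i\big(\ell;\{j:e_j\le i\}\big)\le4s_i\qquad\text{for marked }i.
\end{equation}
Now let $i'>i$ be marked. The rows with $e_j=i'$ have labels divisible by $2^{i'}$, so windows of scales $i$ and $i'$ group these rows in the same way. By \eqref{short} at scale $i'$,
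\[
S_i\big(\ell;\{j:e_j=i'\}\big)=S_{i'}\big(\ell;\{j:e_j=i'\}\big)\le4s_{i'}.
\]
By subadditivity, for marked $i$,
\[
S_i(\ell)\le4\sum_{i'\ge i\text{ marked}}s_{i'}\le8s_i .
\]
If $i$ is unmarked and $i^-$ is the preceding marked scale, then $S_i(\ell)\le S_{i^-}(\ell)\le8s_{i^-}\le16s_i$.
\end{proof}

Next we turn a labeling into an ordering.

\begin{lemma}\label{lem:order}
For every labeling $\ell$ there is an ordering $\pi$ such that, for all $b$ and all $i\le I$,
\[
\Phi_b(\pi)\le7000\,\big(S_i(\ell)+4^{2^i}W(\ell)/b\big).
\]
\end{lemma}

\begin{proof}
Write $S_i=S_i(\ell)$, $W=W(\ell)$ and $b_i=4^{2^i}W/S_i$. By \eqref{Sfacts}, $b_i\ge1$. For a window $Q$ let $J_Q=\{j:\ell_j\in Q\}$ and $t_Q=2^{-\min Q}$. At each scale $i$,
\begin{equation}\label{tQ}
\sum_{Q\text{ of scale }i}|J_Q|\,t_Q\le2^{2^i}W=2^{-2^i}b_iS_i .
\end{equation}

\emph{Binary strings.} For each label $l$, apply Lemma \ref{lem:split} to the rows with that label, with $w=2^{-l}$ and strings of length $\lceil\log_2n\rceil$. Let $G$ be the set of rows in $J_Q$ whose strings begin with a given prefix of length $h$. Sum \eqref{split2} over the labels $l\in Q$. The rows with label $l$ form a submatrix of norm at most $\sqrt{v(J_Q)}$, and the values $2^{-l}$ decrease geometrically from $t_Q$. Therefore
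\begin{equation}\label{cell}
v(G)\le2^{-h}v(J_Q)+110\sqrt{2^{-h}v(J_Q)\,t_Q}+416\,t_Q\le500\big(2^{-h}v(J_Q)+t_Q\big).
\end{equation}

\emph{Nested cells.} For a window $Q$ of scale $i\le I$, let $N_Q\ge1$ be the least power of two such that $N_Q\ge|J_{Q'}|/b_{i'}$ for every window $Q'\supseteq Q$ of scale $i'\in[i,I]$. Divide $J_Q$ into at most $N_Q$ \emph{cells} according to the first $\log_2N_Q$ bits. If $Q\subseteq Q'$, then $N_Q\ge N_{Q'}$. So the cells of scale $i$ refine those of scale $i+1$, and there is an ordering $\pi$ in which every cell of every scale is contiguous.

\emph{The cost of a scale.} Fix $i$, and let $Q$ range over the windows of scale $i$. We have
\[
N_Q\le1+2\sum_{Q'\supseteq Q}|J_{Q'}|/b_{i'},\qquad\sum_Qt_Q\le2,\qquad\sum_{Q\subseteq Q'}t_Q\le2t_{Q'}.
\]
With \eqref{tQ} and \eqref{Sfacts}, these give
\[
\sum_QN_Qt_Q\le2+4\sum_{i'=i}^I2^{-2^{i'}}S_{i'}\le6S_i .
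\]
Sum \eqref{cell} over the cells $G$ of scale $i$, using $|J_Q|/N_Q\le b_i$ and \eqref{tQ} in the second line:
\begin{align*}
\sum_Gv(G)&\le500\sum_Q\big(v(J_Q)+N_Qt_Q\big)\le3500\,S_i,\\
\sum_G|G|\,v(G)&\le500\sum_Q|J_Q|\Big(\frac{v(J_Q)}{N_Q}+t_Q\Big)\le1000\,b_iS_i .
\end{align*}
Since $b_iS_i=4^{2^i}W$, the lemma follows from \eqref{contig}.
\end{proof}

The last lemma is needed only for the algorithm.

\begin{lemma}\label{lem:round}
For rational $A$ and each $i\le I$, one can compute in polynomial time a labeling $\ell$ with $W(\ell)\le3W_0$ and $S_i(\ell)=O(S_i^*)$.
\end{lemma}

\begin{proof}
Use variables $x_{jl}\ge0$ for $0\le l\le\bar\ell_j$, with $\sum_lx_{jl}=1$, and put
\[
M_l=\sum_jx_{jl}a_ja_j^*,\qquad W(x)=\sum_{j,l}x_{jl}2^{-l},\qquad Z(x)=\sum_{Q\text{ of scale }i}\Big\|\sum_{l\in Q}M_l\Big\|.
\]
Minimizing $Z$ subject to $W\le2W_0$ is a semidefinite program with value at most $S_i^*$. Solve it to inverse polynomial accuracy, and perturb the solution while keeping $\sum_lx_{jl}=1$. This yields $x$ with $W(x)\le3W_0$ and $Z(x)\le S_i^*+1$, whose entries are multiples of $2^{-r}$ for some $r=O(\log n)$.

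We now reduce $r$ by one, as long as $r\ge1$. For each $j$, an even number of the integers $2^rx_{jl}$ are odd. Pair up the corresponding labels. For $l<l'$, let $G$ be the set of rows in which $l$ is paired with $l'$. These rows have $\|a_j\|^2\le2^{-l'}$, and $2^{-r}v(G)\le\|M_l\|\le Z$.

Choose signs for $G$ as in \eqref{sign}, and move the amount $s_j2^{-r}$ from $x_{jl}$ to $x_{jl'}$. By reversing all signs in $G$ if necessary, we ensure that $W$ does not increase. Each of $M_l$ and $M_{l'}$ changes by at most $13\cdot2^{-r/2}2^{-l'/2}\sqrt Z$ in norm.

Make these moves for all pairs $l<l'$ at once. The entries become nonnegative multiples of $2^{-(r-1)}$, and $Z$ grows by at most
\[
26\cdot2^{-r/2}\sqrt Z\,\sum_{l'\ge1}l'\,2^{-l'/2}\le216\cdot2^{-r/2}\sqrt Z .
\]
So $\sqrt Z$ grows by at most $108\cdot2^{-r/2}$. When $r$ reaches $0$, the vector $x$ is a labeling, and $\sqrt Z\le\sqrt{S_i^*+1}+261$. As $S_i^*\ge1$, the lemma follows.
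\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LS}]
Apply Lemma \ref{lem:merge} to labelings that attain $S_0^*,\dots,S_I^*$, and apply Lemma \ref{lem:order} to the result. For every $b$,
\[
\Phi_b(\pi)\le7000\min_{i\le I}\big(16S_i^*+4\cdot4^{2^i}W_0/b\big).
\]
By Lemma \ref{lem:lowerLS}, the right side is $O(\Phi_b^*)$.

For the algorithm, start from the labelings of Lemma \ref{lem:round} instead. The constructions in Lemmas \ref{lem:merge} and \ref{lem:order} are explicit and use Proposition \ref{prop:KS} polynomially many times. It is enough to scale $A$ so that $1/2\le\|A\|^2\le1$ and to compute the quantities $s_i$ and $S_i$ within a factor $1.1$. This affects only the constants.
\end{proof}

\begin{remark}
For square invertible $A$, the quantity $\Phi(\cT)$ has an exact meaning. With $r=A(x_k-x_*)$, one step of \eqref{sgd} changes the mean squared error by
\[
\sum_\tau\Big(\frac{\gamma^2}{p(\tau)}\|A_\tau^*r_\tau\|^2-2\gamma\|r_\tau\|^2\Big).
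\]
This is nonpositive for every $r$ exactly when $\gamma\|A_\tau\|^2\le2p(\tau)$ for all $\tau$. Over all choices of weights, the largest such step size is $2/\Phi(\cT)$. Theorem \ref{thm:LS} therefore gives one ordering that permits nearly the largest such step at every batch size.
\end{remark}

\section{One ordering for all batch sizes: the non-smooth case}\label{sec:nonsmooth}

\subsection{SVM with Hinge Loss}

For the hinge loss with data rows $a_j$ and regularization parameter $\lambda$, the iteration bound stated in \cite[Corollary 4.3]{NW} is proportional to
\[
\frac1{\lambda\varepsilon}\Big(\lambda+\frac{\sqrt b}{n}\sum_{\tau\in\cT}\|A_\tau\|\Big)^2 .
\]
Multiplying rows by their class labels $\pm1$ does not change these norms. In this section $v(J)=\|A_J\|$, and $\Phi_b(\pi)$ and $\Phi_b^*$ refer to this choice.

\begin{theorem}\label{thm:HL}
Every real matrix $A$ has a row ordering $\pi$ with $\Phi_b(\pi)\le200\,\Phi_b^*$ for all $b\ge1$.
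\end{theorem}

\begin{proof}
For an ordering $\nu$, let $T_k(\nu)$ be the set of rows in positions $2^k$ and later. Define
\[
\Sigma=\min_\nu\sum_{k\ge0}2^{k/2}\|A_{T_k(\nu)}\| .
\]
We will use the inequality $\sum_{h\ge0}2^hu_{2^h}\le2\sum_su_s$, valid for $u_1\ge u_2\ge\dots\ge0$.

\emph{A lower bound on $\Phi_b^*$.} List the parts of an optimal partition in order of decreasing norms $u_1\ge u_2\ge\cdots$, and let $\nu$ be the resulting ordering. The parts with indices $2^h\le s<2^{h+1}$ together form a submatrix of norm at most $2^{h/2}u_{2^h}$. They meet $T_k(\nu)$ only if $2^k<2^{h+1}b$. Hence
\begin{equation}\label{Sigma}
\Sigma\le\sum_h2^{h/2}u_{2^h}\sum_{k:\,2^k<2^{h+1}b}2^{k/2}\le5\sqrt b\sum_h2^hu_{2^h}\le10\sqrt b\,\Phi_b^* .
\end{equation}

\emph{The ordering.} Now let $\nu$ attain $\Sigma$. Let $\nu'$ sort the rows by decreasing norms $\alpha_1\ge\dots\ge\alpha_n$. Let $J_k$ be the set of rows for which the earlier of their two positions, in $\nu$ and in $\nu'$, lies in $[2^k,2^{k+1})$. Then
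\[
|J_k|\le2^{k+1},\qquad J_k\subseteq T_k(\nu),\qquad\|a_j\|\le\alpha_{2^k}\ \text{ for }j\in J_k .
\]
Apply Lemma \ref{lem:split} to each $J_k$, with $w=\alpha_{2^k}^2$ and strings of length $k$. Let $\pi$ list $J_0,J_1,\dots$ in turn, each in lexicographic order of its strings.

\emph{Its cost.} Given $b$, choose $k_0$ with $b\le2^{k_0}<2b$. The union of the sets $J_k$ with $k<k_0$ is contiguous and has fewer than $4b$ rows. It contributes at most $6\|A\|$ to \eqref{contig}.

For $k\ge k_0$, divide $J_k$ according to the first $k-k_0$ bits. This gives at most $2^k/b$ contiguous sets. By \eqref{split1}, their total contribution to \eqref{contig} is at most
\[
\frac{4\cdot2^k}{b}\Big(\sqrt{2b/2^k}\,\|A_{T_k(\nu)}\|+16\,\alpha_{2^k}\Big).
\]
Summing over $k$, we obtain
\[
\Phi_b(\pi)\le6\|A\|+\frac{6\,\Sigma}{\sqrt b}+\frac{128}{b}\sum_j\|a_j\| .
\]
By Lemma \ref{lem:basic}(2) and \eqref{Sigma}, this is at most $(6+60+128)\,\Phi_b^*$.
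\end{proof}

\begin{remark}
Inequality \eqref{contig} holds for any division of $\pi$ into runs of length at least $b$, with one shorter run allowed at the end. The bounds on $\Phi$ in Theorems \ref{thm:LS} and \ref{thm:HL} thus extend to batches of unequal lengths, measured against $\Phi_b^*$.
\end{remark}

\section{Conclusion}\label{sec:conc}

The cost of fixing the order of the data before the batch size depends on the structure of the functionals. For general smooth convex functionals, the best worst-case loss in the sum of batch Lipschitz constants is $n^{1/5}$ up to a logarithmic factor. It is $\Theta(B^{1/3})$ for batch sizes up to $B$. For the least squares and hinge loss bounds of \cite{NW}, it is an absolute constant on every matrix.

Several questions remain. We have not closed the logarithmic gap between Theorems \ref{thm:upper} and \ref{thm:lower}. The constant in Theorem \ref{thm:LS} is large, and its algorithm is not meant to be practical. Theorem \ref{thm:HL} is an existence result, and its ordering differs from the least squares ordering. Finally, we have not optimized the noise term $\sigma^2$ of Proposition \ref{prop:NW}, which depends on the unknown minimizer.

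\end{document}
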